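\documentclass{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tB}{\tilde{\mathcal{B}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\V}{\underline{V}}
\newcommand{\ep}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hB}{\textup{(B)}}
\newcommand{\hD}{\textup{(D)}}
\newcommand{\hU}{\textup{(U)}}
\newcommand{\hUb}{\textup{(U$_\infty$)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

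\title{\Large\bf A single player against a mass of agents:\\
an exact criterion for uniqueness in the Isaacs equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a zero-sum game with finite horizon between a single player and a mass that chooses its own velocity field. The admissible fields are uniformly bounded, have uniformly bounded divergence and form a relatively compact subset of $L^1_\loc$. The costs are bounded, and uniformly continuous on bounded sets. Viscosity solutions are defined through cylindrical plus radial test functions at approximate extrema. We prove that the Isaacs equation has, for all data, a unique bounded continuous viscosity solution on the whole of $\R^d\times L^2(\R^d)\times[0,T]$ if and only if no relaxed control steers a nonzero $L^2$ weak solution of the continuity equation to zero. The solution is then the lower value. The condition holds for fields bounded in $H^1_\loc$, and it fails for H\"older balls when $d\ge2$. For fields bounded in $BV_\loc$, the lower value is the unique solution on closed invariant sets of uniformly bounded densities.
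\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} Primary: 49N70; Secondary: 49L12, 49L25, 35Q49, 35R15.

\section{Introduction}

This article determines for which sets of velocity fields the game between a single player and a mass of agents is characterized by its Isaacs equation in $L^2$.

The game is due to Bagagiolo, Capuani and Marzufero \cite{BCM}. The position $x(s)\in\R^d$ of the player and the density $m(s)\in L^2(\R^d)$ of the mass obey
\begin{equation}\label{dyn}
x'(s)=f(x(s),\alpha(s)),\qquad \partial_sm+\div(\beta(s)m)=0.
\end{equation}
The player chooses $\alpha(s)$ in a compact set $A$, and the mass chooses $\beta(s)$ in a set $\tB$ of vector fields on $\R^d$. Write $z=(x,m,t)$ for the initial state and $z(s)=(x(s),m(s),s)$ for the trajectory. The player minimizes, and the mass maximizes,
\begin{equation}\label{cost}
J(z,\alpha,\beta)=\int_t^T\ell(z(s),\alpha(s),\beta(s))\,ds+\psi(x(T),m(T)).
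\end{equation}
When the player uses non-anticipating strategies $\gamma$, the outcome is the lower value $\V(z)=\inf_\gamma\sup_\beta J(z,\gamma[\beta],\beta)$. Its Isaacs equation is
\begin{equation}\label{HJI}
-u_t+\inf_{b\in\tB}\max_{a\in A}\big\{-f(x,a)\cdot D_xu+\ip{D_mu}{\div(bm)}_{L^2}-\ell(z,a,b)\big\}=0,
\end{equation}
with the final condition $u(x,m,T)=\psi(x,m)$.

The main result of \cite{BCM} identifies $\V$ as the unique viscosity solution of \eqref{HJI} on an invariant set which is compact in $\R^d\times H^1\times[0,T]$. That set consists of Lipschitz densities with compact support, and the fields are
\begin{equation}\label{oldB}
\tB=\{b\in W^{2,\infty}\cap H^1:\ \|b\|_{L^\infty}\le M,\ \|b\|_{H^1}\le M,\ \|\div b\|_{W^{1,\infty}}\le M\}.
\end{equation}
The compactness is a serious restriction. For $d\ge2$ the bounds in \eqref{oldB} do not keep any nonzero density in a bounded subset of $H^1$ (see \S\ref{sec:ex1}).

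Here we work on the whole space $Z=\R^d\times L^2(\R^d)\times[0,T]$, and the standing hypothesis on the fields is
\begin{itemize}
\item[\hB] $\tB$ is a nonempty relatively compact subset of $L^1_\loc(\R^d,\R^d)$, and there is $M>0$ with $\|b\|_{L^\infty}\le M$ and $\|\div b\|_{L^\infty}\le M$ for all $b\in\tB$.
\end{itemize}
The function $f$ is bounded and Lipschitz in $x$. The costs are bounded, and uniformly continuous on bounded sets for the norm of $L^2$; they need not be weakly continuous. We call \emph{relaxed control} a measurable function of time with values in the closed convex hull of $\tB$. The decisive property is linear:
\begin{itemize}
\item[\hU] for every relaxed control on an interval $[t_0,t_1]$, the only $L^2$ weak solution of the continuity equation with $m(t_1)=0$ is $m\equiv0$.
\end{itemize}
With viscosity solutions as in Definition \ref{def:visc}, we prove the following under \hB.
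\begin{itemize}
\item If \hU\ holds, then bounded semicontinuous sub- and supersolutions satisfy the comparison principle on every closed subset of $Z$. The lower value is the unique bounded continuous solution on $Z$, and on every closed invariant subset of $Z$ (Theorems \ref{thm:ex} and \ref{thm:comp}).
\item If \hU\ fails, then the problem with $f=0$ and $\ell=\psi=0$ has infinitely many bounded continuous solutions on $Z$. Thus \hU\ is necessary and sufficient (Theorem \ref{thm:main}).
\end{itemize}
Property \hU\ holds as soon as $\tB$ is bounded in $H^1_\loc$. Hence the theorem of \cite{BCM} extends to all of $L^2$, with no assumption on $D^2b$ or on $\nabla\div b$. For $d\ge2$, \hU\ fails for H\"older balls of every exponent below one. For fields bounded in $BV_\loc$ we obtain the same characterization of $\V$ on closed invariant sets of uniformly bounded densities.

The usual doubling of variables is not available, because it evaluates the Hamiltonian on $\|m_1-m_2\|^2$ at densities which have no derivatives. We use the two viscosity inequalities to build two approximate trajectories with a common control. After a time $h$, each of them may be at a distance of order $h$ from a true trajectory. An energy inequality shows, however, that this error changes the \emph{squared} distance between them by only $O(h^2)$, and such errors can be summed. For the converse, a solution which vanishes in finite time yields states of almost unit norm which are weakly small and can be annihilated arbitrarily fast. We use them to construct a nonzero solution with zero data.

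The article is arranged as follows. Section \ref{sec:cont} treats the continuity equation. Section \ref{sec:game} sets up the game and proves the Dynamic Programming Principle. Section \ref{sec:HJI} contains the existence and comparison theorems, and Section \ref{sec:nec} the necessity of \hU. Section \ref{sec:ex} discusses three classes of fields.

We close with the related literature. The approach of \cite{BCM} was carried over to two opposing masses in \cite{BCM2}, and to a control problem with a state constraint in \cite{BR}; we do not treat these variants. In \cite{BR} the fields are bounded in $W^{3,\infty}$ and the domain is again compact in $H^1$, and the authors suggest that this compactness can probably be weakened. Equations on a whole Hilbert space with a fixed, uncontrolled, unbounded operator are studied in \cite{CL4,Tat} and, for games, in \cite{KSS}. For games and Hamilton--Jacobi equations on Wasserstein spaces see \cite{MQ,CP,DJS,BL}. The costs there are continuous for a Wasserstein distance, which excludes local nonlinear functions of the density.

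Several of our tools come from earlier work. Test functions made of a regular part and a radial part are due to Crandall and Lions \cite{CL4}, and viscosity inequalities along maximizing sequences are used by Feng and Kurtz \cite{FK}. Our approximate trajectories adapt the extremal aiming method of Krasovskii and Subbotin \cite{KS}. The idea that uniqueness of relaxed trajectories can replace a Lipschitz condition goes back, for finite-dimensional games, to Kryazhimskii \cite{Kry}. The duality between uniqueness and smooth approximation for transport equations is that of Bouchut and Crippa \cite{BC}.

\section{On the continuity equation with rough fields}\label{sec:cont}

Hypothesis \hB\ is in force throughout. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and the scalar product of $L^2=L^2(\R^d)$. Let $\cK$ be the closed convex hull of $\tB$ in $L^1_\loc$. It is compact, and its elements satisfy the bounds in \hB. If $b_k\to b$ in $\cK$, then $\div b_k\to\div b$ weakly-$*$ in $L^\infty$, and $b_k\cdot\nabla\varphi\to b\cdot\nabla\varphi$ in $L^2$ for every $\varphi\in H^1$.

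A relaxed control is a measurable map $\beta:I=[t_0,t_1]\to\cK$, and we always write $c=\div\beta$. For $\nu\in\{0,1\}$ put
\[
B_\nu\varphi=\beta\cdot\nabla\varphi+\nu c\varphi,\qquad P_\nu=\partial_s+B_\nu .
\]
Thus $P_1m=0$ is the continuity equation and $P_0m=0$ is the transport equation. A \emph{weak solution} of $P_\nu m=0$ is a weakly continuous $m:I\to L^2$ such that, for every $\varphi\in H^1$, the function $\ip{m}{\varphi}$ is absolutely continuous with derivative $\ip{m}{B_{1-\nu}\varphi}$. Then
\begin{equation}\label{weak}
\frac{d}{ds}\ip{m}{\varphi}=\ip{m}{P_{1-\nu}\varphi}\qquad\text{for all }\varphi\in\cD:=C^1(I,H^1).
\end{equation}

\begin{remark}\label{rem:moll}
A weak solution with a prescribed value $m(t)\in L^2$ at a given $t\in I$ always exists. Indeed, mollify $\beta$ in space and solve by characteristics. The resulting solutions satisfy $\|m_k(s)\|^2\le e^{M|s-t|}\|m(t)\|^2$ and $\|m_k(s)\|_{L^\infty}\le e^{M|s-t|}\|m(t)\|_{L^\infty}$. By Arzel\`a--Ascoli, a subsequence converges weakly at every time to a weak solution with the same bounds.
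\end{remark}

Let $F\in L^1(I,L^2)$. A \emph{strong solution} of $P_\nu m=F$ is a limit in $C(I,L^2)$ of functions $\varphi_k\in\cD$ such that $P_\nu\varphi_k\to F$ in $L^1(I,L^2)$. Since $\ip{B_\nu\varphi}{\varphi}=(\nu-\frac12)\ip{c\varphi}{\varphi}$ on $H^1$, strong solutions satisfy
\begin{equation}\label{apriori}
\|m(s)\|\le e^{M(s-t_0)/2}\Big(\|m(t_0)\|+\int_{t_0}^s\|F\|\,dr\Big).
\end{equation}
In particular they are determined by $m(t_0)$ and $F$. When $F=0$ they are weak solutions.

\begin{lemma}\label{lem:dual}
Fix a relaxed control on $I$. Suppose that, for one value of $\nu$, the only weak solution of $P_\nu m=0$ with $m(t_1)=0$ is zero. Then this is true for both values. Moreover, for both values, $P_\nu m=F$ has a strong solution for every $F\in L^1(I,L^2)$ and every initial datum in $L^2$.
\end{lemma}

\begin{proof}
Let $\nu$ be the value in the hypothesis. Suppose that $(g_0,g)\in L^2\times L^\infty(I,L^2)$ annihilates all the pairs $(\varphi(t_0),P_{1-\nu}\varphi)$ with $\varphi\in\cD$. Taking products of functions of time and of space, we see that $g$ agrees almost everywhere with a weak solution of $P_\nu g=0$ such that $g(t_0)=g_0$ and $g(t_1)=0$. Hence $(g_0,g)=0$. By Hahn--Banach the pairs are dense in $L^2\times L^1(I,L^2)$. By \eqref{apriori}, $P_{1-\nu}m=F$ has a strong solution for all data.

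A strong solution of $P_\nu m=F$ is the same as a strong solution of $P_{1-\nu}m=F+(1-2\nu)cm$. By \eqref{apriori}, Picard iteration in $C(I,L^2)$ produces one.

Finally let $\nu$ be either value, and let $g$ be a weak solution of $P_\nu g=0$ with $g(t_1)=0$. Take the strong solution of $P_{1-\nu}m=g$ with $m(t_0)=0$. Passing to the limit in \eqref{weak} gives $\int_I\|g\|^2ds=0$.
\end{proof}

To cover $BV$ fields we also consider a variant of \hU:
\begin{itemize}
\item[\hUb] for every relaxed control, a weak solution of $P_1m=0$ which belongs to $L^\infty(I\times\R^d)$ and vanishes at some time vanishes identically.
\end{itemize}

\begin{proposition}\label{prop:S}
Assume \hU\ or \hUb. For every relaxed control there are linear operators $S_\beta(s,t)$ on $L^2$, $t\le s$, which depend only on $\beta|_{[t,s]}$, are invariant under translations of time, and satisfy $S_\beta(s,r)S_\beta(r,t)=S_\beta(s,t)$. The function $\mu(s)=S_\beta(s,t)m$ is a strongly continuous weak solution of $P_1\mu=0$ with $\mu(t)=m$. The identity
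\begin{equation}\label{pair}
\ip{\bar\mu(s)}{\mu(s)}=\ip{\bar\mu(t)}{\mu(t)}-\int_t^s\ip{c\bar\mu}{\mu}\,dr
\end{equation}
holds whenever $\bar\mu=S_\beta(\cdot,t)\bar m$ with $\bar m\in L^2$. It also holds for every weak solution $\bar\mu$ of $P_1\bar\mu=0$ in the case \hU, and for every such solution in $L^\infty(I\times\R^d)$ in the case \hUb.
\end{proposition}

\begin{proof}
Under \hU, let $\mu$ be the strong solution given by Lemma \ref{lem:dual}. Restrictions of strong solutions are strong, which gives the flow property. If $\varphi_k$ approximates $\mu$, then $P_0\varphi_k\to-c\mu$, and \eqref{weak} yields \eqref{pair}.

Assume now \hUb. Let $\mu\in L^\infty(I\times\R^d)$ be a weak solution and let $t\in I$. By uniqueness, the approximations $m_k$ of Remark \ref{rem:moll} with datum $\mu(t)$ converge weakly to $\mu$ at every time. Hence $\|\mu(s)\|^2\le e^{M|s-t|}\|\mu(t)\|^2$ for all $s,t$. So $\|\mu\|^2$ is Lipschitz, $\mu$ is strongly continuous, and
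\[
\limsup_k\|m_k(s)-\mu(s)\|^2=\limsup_k\|m_k(s)\|^2-\|\mu(s)\|^2\le C|s-t|.
\]
We have $\|m_k(s)\|^2=\|\mu(t)\|^2-\int_t^s\ip{c_km_k}{m_k}dr$, where $c_k$ is the mollification of $c$. Letting $k\to\infty$, we find that $E(s)=\|\mu(s)\|^2+\int_{t_0}^s\ip{c\mu}{\mu}dr$ satisfies $E(s)-E(t)\le C|s-t|^{3/2}$ for all $s,t\in I$. Thus $E$ is constant, and polarization gives \eqref{pair} for two bounded solutions. We define $S_\beta$ on $L^2\cap L^\infty$ by the unique bounded solution, and extend it to $L^2$ by continuity.
\end{proof}

Under \hU, identity \eqref{pair} and Gronwall's lemma show that $S_\beta(\cdot,t)m$ is the only weak solution $\mu$ with datum $m$ which satisfies the energy identity, that is, \eqref{pair} with $\bar\mu=\mu$. So the two constructions agree when both apply. In either case
\begin{equation}\label{Sbounds}
\|S_\beta(s,t)\|\le e^{M(s-t)/2},\qquad
\omega_m(h):=\sup_{\beta,\ 0\le s-t\le h}\|S_\beta(s,t)m-m\|\to0\quad\text{as }h\to0
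\end{equation}
for every $m\in L^2$. The first bound comes from \eqref{pair}. For the second, note that
\[
\|\mu(s)-m\|^2\le(e^{Mh}-1)\|m\|^2+2|\ip{\mu(s)-m}{m}|,
\]
and that $|\ip{\mu(s)-m}{\varphi}|\le Ch\|m\|\|\varphi\|_{H^1}$ for $h\le1$ and $\varphi$ in the dense subspace $H^1$.

\section{The differential game: dynamic programming and continuity}\label{sec:game}

The space $Z$ carries the strong topology, and $A$ is a nonempty compact metric space. The data satisfy the following hypothesis, which is in force from now on.
\begin{itemize}
\item[\hD] The function $f:\R^d\times A\to\R^d$ is bounded, continuous and $L$-Lipschitz in $x$. The function $\ell:Z\times A\times\tB\to\R$ is bounded, continuous in $a$ and Borel in $b$. It is uniformly continuous in $z$ on bounded sets, uniformly in $(a,b)$. The function $\psi:\R^d\times L^2\to\R$ is bounded, and uniformly continuous on bounded sets.
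\end{itemize}
In this section we assume \hU\ or \hUb. The density in \eqref{dyn} and \eqref{cost} is $m(s)=S_\beta(s,t)m$.

Let $\cA(t)$ and $\cB(t)$ be the sets of measurable maps from $[t,T]$ to $A$ and to $\tB$. Nothing below changes if the $\cB(t)$ are smaller classes which contain the constants and are stable under restriction and concatenation, such as those of \cite{BCM}. As in \cite{EK}, $\Gamma(t)$ is the set of maps $\gamma:\cB(t)\to\cA(t)$ such that, for every $\tau$, the equality $\beta_1=\beta_2$ a.e.\ on $[t,\tau]$ implies $\gamma[\beta_1]=\gamma[\beta_2]$ a.e.\ on $[t,\tau]$. The lower value is
\[
\V(z)=\inf_{\gamma\in\Gamma(t)}\sup_{\beta\in\cB(t)}J(z,\gamma[\beta],\beta).
\]
A set $X\subset Z$ is \emph{invariant} if it contains all the trajectories which start in it with controls in $\cA(t)\times\cB(t)$.

\begin{proposition}\label{prop:dpp}
The function $\V$ is bounded and continuous on $Z$. For $z=(x,m,t)$ and $\tau\in[t,T]$,
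\begin{equation}\label{dpp}
\V(z)=\inf_{\gamma\in\Gamma(t)}\sup_{\beta\in\cB(t)}\Big\{\int_t^\tau\ell(z(s),\gamma[\beta](s),\beta(s))\,ds+\V(z(\tau))\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Boundedness is clear. The argument for \eqref{dpp} is the classical one \cite{ES,BCM}. Follow on $[t,\tau]$ a strategy which is $\ep$-optimal for the right-hand side, and afterwards one which is $\ep$-optimal for $\V(z(\tau))$. This strategy is non-anticipating and gives ``$\le$'' up to $2\ep$.

Conversely, fix $\gamma\in\Gamma(t)$ and $\beta\in\cB(t)$. Let $\beta\oplus\beta'$ be the concatenation at time $\tau$ with $\beta'\in\cB(\tau)$. The map $\beta'\mapsto\gamma[\beta\oplus\beta']|_{[\tau,T]}$ belongs to $\Gamma(\tau)$. Therefore $\sup_{\beta'}J(z,\gamma[\beta\oplus\beta'],\beta\oplus\beta')$ is at least the expression in braces, and ``$\ge$'' follows.

By \eqref{Sbounds} and \hD, $\V$ is uniformly continuous in $(x,m)$ on bounded sets, uniformly in $t$. Then \eqref{dpp} gives
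\[
|\V(x,m,t)-\V(x,m,t+h)|\le Ch+\omega\big(Ch+\omega_m(h)\big)
\]
for a modulus $\omega$ independent of $t$. This proves continuity.
\end{proof}

\section{The Isaacs equation for $\V$ on closed subsets of $Z$}\label{sec:HJI}

A \emph{test function} is a function of the form
\begin{equation}\label{test}
\phi(x,m,t)=\Phi(x,t,\pi m)+G(\|m\|^2),\qquad \pi m=(\ip{m}{\varphi_1},\dots,\ip{m}{\varphi_n}),
\end{equation}
with $n\ge1$ and $\varphi_j\in H^1$. Here $\Phi\in C^1(\R^{d+1+n})$ is bounded below and tends to $+\infty$ as $|x|\to\infty$, uniformly in the other variables. The function $G\in C^1([0,\infty))$ satisfies $G'>0$ and tends to $+\infty$ at infinity. Denoting by $\Phi_j$ the derivatives in the last $n$ variables, we set
\begin{equation}\label{gen}
\cL^{a,b}\phi(z)=\Phi_t+f(x,a)\cdot D_x\Phi+\sum_j\Phi_j\ip{m}{b\cdot\nabla\varphi_j}-G'(\|m\|^2)\ip{(\div b)m}{m}.
\end{equation}
This is continuous in $z\in Z$, uniformly in $(a,b)$. For $m\in H^1$ it equals $\phi_t+f\cdot D_x\phi-\ip{D_m\phi}{\div(bm)}$. Consequently
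\[
\cH[\pm\phi](z)=\inf_{b\in\tB}\max_{a\in A}\big\{\mp\cL^{a,b}\phi(z)-\ell(z,a,b)\big\}
\]
is the unique continuous extension to $Z$ of the left-hand side of \eqref{HJI} for $u=\pm\phi$.

Maxima need not be attained. We say that $z\in X$ is a \emph{$\theta$-maximum point} of a function $w$ on $X$ if $w(z)\ge\sup_Xw-\theta$.

\begin{definition}\label{def:visc}
Let $X\subset Z$ be nonempty and closed. A bounded upper semicontinuous $u:X\to\R$ is a viscosity subsolution of \eqref{HJI} in $X$ if, for every test function $\phi$ and every $\theta>0$, some $\theta$-maximum point $z=(x,m,t)$ of $u-\phi$ on $X$ satisfies
\[
t>T-\theta\qquad\text{or}\qquad\cH[\phi](z)\le\theta.
\]
A bounded lower semicontinuous $v:X\to\R$ is a viscosity supersolution if, for every $\phi$ and $\theta>0$, some $\theta$-maximum point $z$ of $-v-\phi$ on $X$ satisfies
\[
t>T-\theta\qquad\text{or}\qquad\cH[-\phi](z)\ge-\theta.
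\]
A viscosity solution is a function with both properties; in particular it is bounded and continuous.
\end{definition}

The definition does not refer to trajectories, so it is meaningful under \hB\ and \hD\ alone. It is compared with that of \cite{BCM} in Remark \ref{rem:BCM}.

\subsection{The lower value is a solution}

\begin{theorem}\label{thm:ex}
Assume \hB, \hD, and either \hU\ or \hUb. Then $\V(\cdot,\cdot,T)=\psi$, and $\V$ is a viscosity solution of \eqref{HJI} in every nonempty closed invariant set $X\subset Z$, in particular in $Z$.
\end{theorem}

The proof rests on a local statement, modelled on the argument of \cite{ES,BCM}.

\begin{lemma}\label{lem:local}
Let $\phi$ be a test function and let $z=(x,m,t)$ with $t<T$. Suppose that $w=\V$ and $\cH[\phi](z)>0$, or that $w=-\V$ and $\cH[-\phi](z)<0$. Then, for every small $h>0$, some trajectory from $z$ with controls in $\cA(t)\times\cB(t)$ satisfies $(w-\phi)(z(t+h))>(w-\phi)(z)$.
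\end{lemma}

\begin{proof}
By Proposition \ref{prop:S}, the function $\phi(z(s))$ is absolutely continuous along every trajectory, with derivative $\cL^{\alpha(s),\beta(s)}\phi(z(s))$. By \eqref{Sbounds}, $z(s)\to z$ as $s\downarrow t$, uniformly in the controls.

Let $\cH[\phi](z)>3\ep>0$, and fix a dense sequence in $A$. For $b\in\tB$ let $a(b)$ be its first term with $\cL^{a,b}\phi(z)+\ell(z,a,b)<-3\ep$. This map is Borel, so $\gamma[\beta](s)=a(\beta(s))$ defines an element of $\Gamma(t)$. For small $h$ and all $\beta$, the controls $(\gamma[\beta],\beta)$ give
\[
\phi(z(t+h))-\phi(z)+\int_t^{t+h}\ell\,ds\le-2\ep h.
\]
By \eqref{dpp}, some $\beta$ also gives $\V(z)\le\int_t^{t+h}\ell\,ds+\V(z(t+h))+\ep h$. Adding the two inequalities proves the first case.

Let $\cH[-\phi](z)<-3\ep<0$. There is $b\in\tB$ with $\cL^{a,b}\phi(z)-\ell(z,a,b)<-3\ep$ for all $a$. For $\beta\equiv b$, small $h$ and all $\alpha$,
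\[
\phi(z(t+h))-\phi(z)-\int_t^{t+h}\ell\,ds\le-2\ep h.
\]
By \eqref{dpp}, some $\alpha=\gamma[b]$ gives $\int_t^{t+h}\ell\,ds+\V(z(t+h))\le\V(z)+\ep h$. We add again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Suppose that one of the two requirements fails for some $\phi$ and $\theta$, and take $w=\V$ or $w=-\V$ accordingly. The set $Y$ of $\theta$-maximum points of $w-\phi$ on $X$ is nonempty, closed and contained in $\{t\le T-\theta\}$. Lemma \ref{lem:local} applies at each of its points.

For $z\in Y$, let $\tau(z)$ be the supremum of the durations of the trajectories from $z$ which end in $Y$; here we allow all measurable controls with values in $A\times\tB$. By the lemma and the invariance of $X$, $\tau>0$ on $Y$. Take $z^0\in Y$, and choose $z^{k+1}\in Y$ reachable from $z^k$ in a time at least $\tau(z^k)/2$. Concatenating the controls, we see that all the $z^k$ lie on one continuous trajectory. They therefore converge to a point $z^\infty\in Y$ which is reachable from each of them. Hence $\tau(z^k)\ge\tau(z^\infty)>0$ for all $k$. This is impossible, since $\sum_k\tau(z^k)\le2T$.
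\end{proof}

\subsection{Comparison and uniqueness}

\begin{theorem}\label{thm:comp}
Assume \hB\ and \hD, and let $X\subset Z$ be nonempty and closed. Suppose that either
\begin{itemize}
\item[(i)] \hU\ holds, or
\item[(ii)] \hUb\ holds and $\sup\{\|m\|_{L^\infty}:(x,m,t)\in X\}<\infty$.
\end{itemize}
Let $u$ be a viscosity subsolution and $v$ a viscosity supersolution of \eqref{HJI} in $X$. Suppose that $u\le\psi_0\le v$ on $X\cap\{t=T\}$, where $\psi_0$ is uniformly continuous on the bounded subsets of that set. Then $u\le v$ in $X$.

In particular, if $X$ is invariant, then $\V$ is the unique viscosity solution in $X$ with final datum $\psi$.
\end{theorem}

We prepare the proof with three lemmas, all under the hypotheses of the theorem. Put
\[
w_1=u,\qquad w_2=-v,\qquad \ell_1=\ell,\qquad \ell_2=-\ell.
\]
The first lemma produces two approximate trajectories with the same controls.

\begin{lemma}\label{lem:aim}
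Let $z_i=(x_i,m_i,t)\in X$ for $i=1,2$, let $0<h\le T-t$, and set $R^2=e^{MT}(1+\max_i\|m_i\|^2)$. There are step functions
\[
z_{i,n}=(x_{i,n},m_{i,n},t_{i,n}):[t,t+h]\to X,\qquad(\alpha_n,\beta_n):[t,t+h]\to A\times\tB,
\]
with $\|m_{i,n}\|\le R$, such that for every $\varphi\in H^1$, as $n\to\infty$ and uniformly in $s$,
\begin{align}
&t_{i,n}(s)=s+o(1),\qquad x_{i,n}(s)=x_i+\int_t^sf(x_{i,n},\alpha_n)\,dr+o(1),\label{a1}\\
&\ip{m_{i,n}(s)}{\varphi}=\ip{m_i}{\varphi}+\int_t^s\ip{m_{i,n}}{\beta_n\cdot\nabla\varphi}\,dr+o(1),\label{a2}\\
&\|m_{i,n}(s)\|^2\le\|m_i\|^2-\int_t^s\ip{(\div\beta_n)m_{i,n}}{m_{i,n}}\,dr+o(1),\label{a3}\\
&w_i(z_{i,n}(s))\ge w_i(z_i)-\int_t^s\ell_i(z_{i,n},\alpha_n,\beta_n)\,dr-o(1).\label{a4}
\end{align}
\end{lemma}

\begin{proof}
Let $(\varphi_j)$ be dense in $H^1$. For $z=(x,m,r)$ define the vectors of $\R^{d+1+n}\times\R$
\begin{align*}
\Pi z&=\big(x,\ r,\ (\ip{m}{\varphi_j})_{j\le n},\ \|m\|^2\big),\\
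F(z,a,b)&=\big(f(x,a),\ 1,\ (\ip{m}{b\cdot\nabla\varphi_j})_{j\le n},\ -\ip{(\div b)m}{m}\big).
\end{align*}
On the same space let $\Psi(y,\rho)=n|y|^2+n^{-1}e^{n\rho}$. For every $\xi$, the function $\phi^\xi(z)=\Psi(\Pi z-\xi)$ is a test function, and
\[
\cL^{a,b}\phi^\xi(z)=\nabla\Psi(\Pi z-\xi)\cdot F(z,a,b).
\]
Set $W_i(\xi)=\sup_X(w_i-\phi^\xi)$ and $\Lambda=2\max_i\|w_i\|_\infty+T\|\ell\|_\infty+3$. There are positive numbers $\ep_n\to0$ such that
\begin{equation}\label{small}
\Psi(y,\rho)\le\Lambda\quad\Longrightarrow\quad|y|\le\ep_n\ \text{ and }\ \rho\le\ep_n.
\end{equation}
Fix $n$ with $\ep_n<\min\{1,h/2\}$, and let $\tau=(h-2\ep_n)/N$. The integer $N$ is so large that $\tau\le\ep_n$ and $TC_n\tau\le1/n$, where $C_n$ is a constant found below which does not depend on $N$.

Starting from $\xi_i^0=\Pi z_i$, we choose $z_i^k,a^k,b^k$ for $k=0,\dots,N$ and put
\[
\xi_i^{k+1}=\xi_i^k+\tau F(z_i^k,a^k,b^k).
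\]
The time coordinate of $\xi_i^k$ is $t+k\tau$; call $E_i^k$ its last coordinate. We maintain the inequalities
\begin{equation}\label{ind}
\begin{gathered}
W_i(\xi_i^k)\ge w_i(z_i)-\frac1n-\tau\sum_{l<k}\ell_i(z_i^l,a^l,b^l)-kC_n\tau^2,\\
E_i^k+1\le(1+M\tau)^k(\|m_i\|^2+1),
\end{gathered}
\end{equation}
which hold for $k=0$.

Assume them for some $k\le N$. Every $\tau^2$-maximum point $(x,m,r)$ of $w_i-\phi^{\xi_i^k}$ then has $\phi^{\xi_i^k}\le\Lambda$. By \eqref{small}, it satisfies $r\le T-\ep_n\le T-\tau^2$ and $\|m\|^2\le E_i^k+1\le R^2$. So the first alternative in Definition \ref{def:visc}, with $\theta=\tau^2$, is excluded. The subsolution property gives such a point $z_1^k$ and a field $b^k\in\tB$ for which
\begin{equation}\label{choice}
\cL^{a,b^k}\phi^{\xi_i^k}(z_i^k)+\ell_i(z_i^k,a,b^k)\ge-2\tau^2
\end{equation}
holds with $i=1$ and every $a$. The supersolution property gives such a point $z_2^k$ and, for this $b^k$, an element $a^k$ for which \eqref{choice} holds with $i=2$ and $a=a^k$.

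The vector $F$ is bounded for $\|m\|\le R$, and the Hessian of $\Psi$ is bounded wherever $\rho$ is bounded above. Taylor's formula and \eqref{choice} therefore give
\begin{align*}
W_i(\xi_i^{k+1})&\ge w_i(z_i^k)-\Psi\big(\Pi z_i^k-\xi_i^k-\tau F(z_i^k,a^k,b^k)\big)\\
&\ge W_i(\xi_i^k)-\tau\ell_i(z_i^k,a^k,b^k)-C_n\tau^2,
\end{align*}
with $C_n$ independent of $N$ and $k$. Also $E_i^{k+1}\le E_i^k+M\tau(E_i^k+1)$. This proves \eqref{ind} for $k+1$.

Let the step functions take the values $z_i^k,a^k,b^k$ on $[t+k\tau,t+(k+1)\tau)$ for $k<N$, and the values with $k=N$ on $[t+N\tau,t+h]$. Each of these intervals has length at most $2\ep_n$. Applying \eqref{small} to $\Pi z_i^k-\xi_i^k$ gives \eqref{a1}, \eqref{a3}, and \eqref{a2} for each $\varphi_j$. Density extends \eqref{a2} to $H^1$. Since $w_i(z_i^k)\ge W_i(\xi_i^k)-\tau^2$, \eqref{a4} follows from \eqref{ind}.
\end{proof}

The next estimate is the central one. Its error term has order $h^2$ whatever the size of $m_i-\hat m$.

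\begin{lemma}\label{lem:key}
In Lemma \ref{lem:aim}, after passing to a subsequence, there is a relaxed control $\beta$ on $[t,t+h]$ such that
\begin{equation}\label{key}
\limsup_{n}\|m_{i,n}(s)-S_\beta(s,t)\hat m\|^2\le e^{Mh}\|m_i-\hat m\|^2+(4MRh)^2
\end{equation}
for $i=1,2$, every $s\in[t,t+h]$ and every $\hat m\in L^2$ with $\|\hat m\|\le\max_j\|m_j\|$.
\end{lemma}

\begin{proof}
Along a subsequence, $\beta_n\to\beta$ and $c_n:=\div\beta_n\to c=\div\beta$ weakly-$*$ in $L^\infty$. By Mazur's lemma, $\beta(s)\in\cK$ for almost every $s$. By \eqref{a2} and Arzel\`a--Ascoli we may also assume that $m_{i,n}(s)\rightharpoonup\bar\mu_i(s)$ for every $s$. Fix $i$, and write $m_n$ and $\bar\mu$ for $m_{i,n}$ and $\bar\mu_i$.

For $\varphi\in H^1$ the set $\{b\cdot\nabla\varphi:b\in\cK\}$ is compact in $L^2$. Hence $\ip{m_n(s)-\bar\mu(s)}{\beta_n(s)\cdot\nabla\varphi}\to0$ for every $s$. We can thus pass to the limit in \eqref{a2}, and $\bar\mu$ is a weak solution of the continuity equation with field $\beta$ and datum $m_i$. In case (ii) it is bounded. In both cases \eqref{pair} applies to $\bar\mu$.

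Let $\mu=S_\beta(\cdot,t)m_i$ and $\hat\mu=S_\beta(\cdot,t)\hat m$; both have norm at most $R$. Put
\[
\rho=\sup_s\limsup_n\|m_n(s)-\mu(s)\|\le2R,
\]
so that $\|\bar\mu-\mu\|\le\rho$. Subtract the energy identity for $\mu$ from \eqref{a3}. Since $\int_t^s\ip{(c_n-c)\mu}{\mu}dr\to0$, we get
\[
\|m_n(s)\|^2-\|\mu(s)\|^2\le-\int_t^s\ip{c_n(m_n-\mu)}{m_n+\mu}\,dr+o(1).
\]
By Fatou's lemma, the upper limit of the right-hand side is at most $2MRh\rho$. Next, \eqref{pair} gives
\[
\lim_n|\ip{m_n(s)-\mu(s)}{\hat\mu(s)}|=\Big|\int_t^s\ip{c(\bar\mu-\mu)}{\hat\mu}\,dr\Big|\le MRh\rho .
\]
Expanding the squares, we obtain
\[
\limsup_n\|m_n(s)-\hat\mu(s)\|^2\le\|\mu(s)-\hat\mu(s)\|^2+4MRh\rho .
\]
The choice $\hat m=m_i$ yields $\rho\le4MRh$. Now \eqref{key} follows from \eqref{Sbounds}.
\end{proof}

The two approximate trajectories are synchronized only up to $o(1)$. This matters, because solutions need not be uniformly continuous in time on bounded sets. The last lemma lets us reach a prescribed time exactly.

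\begin{lemma}\label{lem:time}
Let $z=(x,m,t)\in X$, $t<s\le T$ and $i\in\{1,2\}$. There are a point $z'=(x',m',s)\in X$, a number $0<\sigma\le2(s-t)$ and a relaxed control $\beta$ on $[0,\sigma]$ such that
\[
w_i(z')\ge w_i(z)-C\sigma,\qquad|x'-x|\le C\sigma,\qquad\|m'-S_\beta(\sigma,0)m\|\le C(1+\|m\|)\sigma .
\]
The constant $C$ depends only on $M$, $T$, $\|f\|_\infty$ and $\|\ell\|_\infty$.
\end{lemma}

\begin{proof}
Put $z^0=z$. Given $z^k=(x^k,m^k,t^k)\in X$ with $t^k<s$, let $h_k=(s-t^k)/2$. Apply Lemmas \ref{lem:aim} and \ref{lem:key} with $z_1=z_2=z^k$, $h=h_k$ and $\hat m=m^k$. Taking $n$ large, we obtain $z^{k+1}\in X$ and, after a translation of time, a relaxed control $\beta^k$ on $[0,h_k]$ with
\begin{gather*}
|t^{k+1}-t^k-h_k|\le h_k/2,\qquad|x^{k+1}-x^k|\le Ch_k,\qquad w_i(z^{k+1})\ge w_i(z^k)-Ch_k,\\
\|m^{k+1}-S_{\beta^k}(h_k,0)m^k\|\le C(1+\|m^k\|)h_k .
\end{gather*}
Then $0<h_{k+1}\le\frac34h_k$. Hence $t^k\to s$ and $\sigma:=\sum_kh_k\le2(s-t)$. Moreover $1+\|m^k\|\le C(1+\|m\|)$ by the discrete Gronwall lemma.

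Let $\beta$ be the concatenation of the $\beta^k$, and let $\sigma_k=\sum_{j<k}h_j$. The flow property and \eqref{Sbounds} give, for $l\ge k$,
\begin{equation}\label{cauchy}
\|m^l-S_\beta(\sigma_l,\sigma_k)m^k\|\le C(1+\|m\|)(\sigma-\sigma_k).
\end{equation}
For fixed $k$, $S_\beta(\sigma_l,\sigma_k)m^k$ converges strongly as $l\to\infty$, by Proposition \ref{prop:S}. So $(m^l)$ is a Cauchy sequence. As $X$ is closed, $z^l$ converges to some $z'\in X$. The upper semicontinuity of $w_i$ and \eqref{cauchy} with $k=0$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
\emph{One step.} Let $z_i=(x_i,m_i,t)\in X$ and $0<h\le T-t$. Put $D^2=|x_1-x_2|^2+\|m_1-m_2\|^2$. We claim that there are points $z_i'=(x_i',m_i',t+h)\in X$ such that, with $D'$ defined in the same way,
\begin{gather}
|x_i'-x_i|\le(\|f\|_\infty+1)h,\qquad\|m_i'\|^2\le e^{Mh}\|m_i\|^2+h,\label{s1}\\
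D'^2\le e^{(2L+M)h}D^2+Ch^2,\label{s2}\\
u(z_1')-v(z_2')\ge u(z_1)-v(z_2)-h\,\omega\big(C(D+h)\big)-h^2.\label{s3}
\end{gather}
Here $\omega$ is a continuous nondecreasing modulus for $\ell$ on a bounded set. Both $C$ and $\omega$ depend only on the data and on a bound for $|x_i|+\|m_i\|$.

Apply Lemmas \ref{lem:aim} and \ref{lem:key}. By \eqref{a1}, \eqref{a3} and Gronwall's lemma, for every $s$,
\begin{equation}\label{gron}
\limsup_n|x_{1,n}(s)-x_{2,n}(s)|\le e^{Lh}|x_1-x_2|,\qquad\limsup_n\|m_{i,n}(s)\|^2\le e^{Mh}\|m_i\|^2 .
\end{equation}
Let $\hat\mu(s)=S_\beta(s,t)\frac{m_1+m_2}{2}$. By \eqref{key},
\begin{equation}\label{mid}
\limsup_n\|m_{i,n}(s)-\hat\mu(s)\|^2\le\tfrac14e^{Mh}\|m_1-m_2\|^2+(4MRh)^2 .
\end{equation}
In particular, the distance between $z_{1,n}(s)$ and $z_{2,n}(s)$ has upper limit at most $C(D+h)$. We add the two inequalities \eqref{a4}, in which the controls are the same, and use Fatou's lemma:
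\begin{equation}\label{val}
\liminf_n\big[u(z_{1,n}(s))-v(z_{2,n}(s))\big]\ge u(z_1)-v(z_2)-h\,\omega\big(C(D+h)\big).
\end{equation}

Now let $0<\kappa<h$ and $s=t+h-\kappa$. For large $n$, the time $t_{i,n}(s)$ lies in $(t+h-2\kappa,t+h)$. Lemma \ref{lem:time} takes $z_{i,n}(s)$ to a point $z_i'\in X$ with time $t+h$, and $\sigma\le4\kappa$. In this move $x$ changes by at most $C\kappa$, and $w_i$ decreases by at most $C\kappa$. By \eqref{Sbounds}, for every $y\in L^2$,
\[
\|m_i'-y\|\le e^{2M\kappa}\|m_{i,n}(s)-y\|+\omega_y(4\kappa)+C\kappa .
\]
We use this with $y=0$ and with $y=\hat\mu(t+h)$, which do not depend on $n$ or $\kappa$. Note that $\hat\mu(s)\to\hat\mu(t+h)$ as $\kappa\to0$, and that $\|m_1'-m_2'\|^2\le2\sum_i\|m_i'-y\|^2$. Choose first $\kappa$ small and then $n$ large. Then \eqref{a1} and \eqref{gron}--\eqref{val} give \eqref{s1}--\eqref{s3}.

\emph{Iteration.} Let $z=(x,m,t)\in X$ with $t<T$, and let $h=(T-t)/N$. Perform $N$ steps, starting from $z_1=z_2=z$. By \eqref{s1}, all the points stay in a bounded set independent of $N$. So the same $C$ and $\omega$ serve at every step. By \eqref{s2}, $D\le C\sqrt h$ at every step. The final points $z_1^N,z_2^N$ have time $T$, and summing \eqref{s3} gives
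\[
u(z)-v(z)\le\psi_0(z_1^N)-\psi_0(z_2^N)+T\omega(C\sqrt h)+Th .
\]
The right-hand side tends to $0$ as $N\to\infty$. The last assertion of the theorem now follows from Theorem \ref{thm:ex}.
\end{proof}

\begin{remark}\label{rem:BCM}
Suppose that $X$ is invariant and compact in $\R^d\times H^1\times[0,T]$. In \cite{BCM} the viscosity inequalities are imposed at local extrema relative to $X$, for all functions of class $C^1(Z)$. Since extrema over $X$ are attained, sub- and supersolutions in that sense satisfy Definition \ref{def:visc}, and Theorem \ref{thm:comp} applies to them.

In the other direction, trajectories in $X$ are Lipschitz with values in $L^2$, and $z\mapsto\div(bm)\in L^2$ is continuous on $X$, uniformly in $b$. So the proof of Lemma \ref{lem:local} works on $X$ for every $\phi\in C^1(Z)$, and $\V$ satisfies the inequalities of \cite{BCM} for $t<T$.

Finally, costs which are uniformly continuous for the $H^1$ norm are uniformly continuous on $X$ for the $L^2$ norm. They extend from $X$ to data satisfying \hD, by inf-convolution with a concave modulus followed by a truncation. As \eqref{oldB} satisfies \hB\ and \hU\ (see \S\ref{sec:ex1}), we recover the existence and comparison theorems of \cite{BCM}.
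\end{remark}

\section{On the necessity of condition (U)}\label{sec:nec}

We can now state the criterion in full.

\begin{theorem}\label{thm:main}
Assume \hB, let $T>0$, and understand viscosity solutions as in Definition \ref{def:visc}. The following are equivalent.
\begin{itemize}
\item[(a)] Property \hU\ holds.
\item[(b)] For all data satisfying \hD, a subsolution $u$ and a supersolution $v$ of \eqref{HJI} in $Z$ with $u\le\psi\le v$ at $t=T$ satisfy $u\le v$ in $Z$.
\item[(c)] For all data satisfying \hD, equation \eqref{HJI} has exactly one viscosity solution in $Z$ with final datum $\psi$.
\item[(d)] For $f=0$ and $\ell=0$, equation \eqref{HJI} has only finitely many viscosity solutions in $Z$ which vanish at $t=T$.
\end{itemize}
When they hold, the solution in (c) is $\V$.
\end{theorem}

By Theorems \ref{thm:ex} and \ref{thm:comp}, (a) implies (b), (c) and the last sentence. Each of (b) and (c) implies (d). For the rest of the section we assume that \hU\ fails, we take $f=0$ and $\ell=0$, and we disprove (d).

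Let $0\le t\le T$. A \emph{process} on $[t,T]$ is a triple $(\beta,g,E)$, where $\beta$ is a relaxed control, $g$ is a weak solution of $P_0g=0$, and $E$ is an absolutely continuous real function, such that
\begin{equation}\label{proc}
g(T)=0,\quad E(T)=1,\quad E'=\ip{cg}{g}+M(E-\|g\|^2)\ \text{ a.e.},\quad\|g\|^2\le E\ \text{ on }[t,T].
\end{equation}
These conditions give $|E'|\le ME$, so that $\|g\|^2\le E\le e^{MT}$. Let $\cG(t)$ be the set of initial values $g(t)$ of the processes on $[t,T]$. It is symmetric and contains $0$. Define
\[
\Theta(m,t)=\sup_{g\in\cG(t)}\ip{m}{g}.
\]
We shall show that $\lambda\arctan\Theta$ is a solution for every $\lambda>0$. Two lemmas are needed. The first, which is the only place where the failure of \hU\ is used, turns the gap $E-\|g\|^2$ into actual norm.

\begin{lemma}\label{lem:gap}
Let $(\beta,g,E)$ be a process on $[s,T]$, with $0<s\le T$. There are $s_n\in[0,s]$ and $g_n\in\cG(s_n)$ such that
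\[
s_n\to s,\qquad g_n\rightharpoonup g(s),\qquad\|g_n\|^2\to E(s).
\]
\end{lemma}

\begin{proof}
If $E(s)=\|g(s)\|^2$, take $s_n=s$ and $g_n=g(s)$. Assume $E(s)>\|g(s)\|^2$.

By Lemma \ref{lem:dual}, for some relaxed control $\beta^*$ the transport equation has a nonzero weak solution $\zeta$ which vanishes at the final time. Start at a time where $\zeta\ne0$, stop at the first later zero, and translate time. We may then assume that $\zeta$ is defined on $[s-\delta,s]\subset[0,s]$ and vanishes only at $s$. For large $n$ let
\[
\zeta_n=\zeta\big/\sup\nolimits_{[s-1/n,s]}\|\zeta\|,
\]
and choose $s_n\in[s-1/n,s)$ with $\|\zeta_n(s_n)\|\to1$. On $[s_n,s]$ we have $\|\zeta_n\|\le1$ and $|\ip{\zeta_n}{\varphi}|\le2M\|\varphi\|_{H^1}/n$ for $\varphi\in H^1$. Thus $\zeta_n$ tends weakly to zero, uniformly on $[s_n,s]$.

Let $\tilde g$ be a weak solution of the transport equation with field $\beta^*$ and $\tilde g(s)=g(s)$, as in Remark \ref{rem:moll}. Its norm bound and its weak continuity imply that $\tilde g(r)\to g(s)$ strongly as $r\uparrow s$. Fix $q>0$ with $q^2<E(s)-\|g(s)\|^2$. Extend the process to $[s_n,s]$ by the field $\beta^*$, the solution $\tilde g+q\zeta_n$, and the differential equation for $E$ in \eqref{proc}. Uniformly on $[s_n,s]$,
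\[
\|\tilde g+q\zeta_n\|^2=\|g(s)\|^2+q^2\|\zeta_n\|^2+o(1),\qquad E=E(s)+o(1).
\]
So the extension is a process for large $n$. Its initial values converge weakly to $g(s)$, and their squared norms converge to $\|g(s)\|^2+q^2$. We let $q^2\uparrow E(s)-\|g(s)\|^2$ and take a diagonal sequence; this is legitimate because the weak topology is metrizable on bounded sets.
\end{proof}

\begin{lemma}\label{lem:semi}
Let $b\in\tB$ and $c=\div b$. There is a strongly continuous semigroup $Q(r)$ on $L^2$ with the following properties.
\begin{itemize}
\item[(i)] The function $\mu(r)=Q(r)m$ is a weak solution of the continuity equation with the constant field $b$, and $\|\mu(r)\|^2\le\|m\|^2-\int_0^r\ip{c\mu}{\mu}$.
\item[(ii)] Every process on $[s,T]$ extends to a process on $[0,T]$ with $g(s-r)=Q(r)^*g(s)$. In particular, $Q(r)^*\cG(s)\subset\cG(s-r)$ for $0\le r\le s$.
\end{itemize}
\end{lemma}

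\begin{proof}
The operator $K_0=-b\cdot\nabla-c/2$, with domain $H^1$, is skew-symmetric. By Phillips' theorem \cite{Ph}, a densely defined dissipative operator on a Hilbert space has an extension which generates a contraction semigroup. Let $K$ be such an extension of $K_0$. For $y\in D(K)$ and $\varphi\in H^1$, the function $q\mapsto\ip{K(y+q\varphi)}{y+q\varphi}$ is affine and nonpositive on $\R$, hence constant. This means that $K^*$ extends $-K_0$.

Let $Q$ be generated by $K-c/2$, which extends $-B_1$. The adjoint semigroup is generated by $K^*-c/2$, which extends $B_0$. For $\varphi\in H^1$ we therefore have
\[
\frac{d}{dr}\ip{Q(r)m}{\varphi}=\ip{Q(r)m}{B_0\varphi},\qquad
\frac{d}{dr}\ip{Q(r)^*m}{\varphi}=-\ip{Q(r)^*m}{B_1\varphi}.
\]
These are the weak formulations required in (i) and (ii). Both $K$ and $K^*$ are dissipative. Hence, for an orbit $y$ of either semigroup, the function $\|y(r)\|^2+\int_0^r\ip{cy}{y}$ is nonincreasing. This follows by differentiation for data in the domain of the generator, and by density in general. In particular (i) holds.

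For (ii), extend $E$ by its differential equation and put $\Delta(r)=E(s-r)-\|g(s-r)\|^2$. This function is continuous, and the monotonicity just proved says that $\Delta'+M\Delta\ge0$ in the sense of distributions. Since $\Delta(0)\ge0$, we get $\Delta\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\chi=\lambda\arctan$ with $\lambda>0$, and let $w(x,m,t)=\chi(\Theta(m,t))$. It remains to prove that $w$ is a nonzero viscosity solution which vanishes at $t=T$. We write $\cL^b$ for $\cL^{a,b}$, which no longer depends on $a$.

\emph{Step 1: continuity and nontriviality.} The function $\Theta$ is $e^{MT/2}$-Lipschitz in $m$. Processes can be restricted and, by Lemma \ref{lem:semi}, extended. The weak formulation then gives $|\Theta(\varphi,t)-\Theta(\varphi,s)|\le C\|\varphi\|_{H^1}|t-s|$ for $\varphi\in H^1$. Hence $w$ is bounded and continuous. It vanishes at $t=T$ because $\cG(T)=\{0\}$. Lemma \ref{lem:gap} with $s=T$ shows that $\cG(t)\neq\{0\}$ for some $t$, so $w\not\equiv0$.

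\emph{Step 2: $w$ is a supersolution.} Suppose that this fails for some $\phi$ and $\theta$. The set $Y$ of $\theta$-maximum points of $-w-\phi$ is then contained in $\{t\le T-\theta\}$, and at each of its points $\cL^b\phi<0$ for some $b\in\tB$. It is also bounded.

Let $t^*$ be the supremum of the times of the points of $Y$. Choose $(x_n,m_n,t_n)\in Y$ with $t_n\to t^*$, $x_n\to x$ and $m_n\rightharpoonup m$. For $g\in\cG(t^*)$ and any of the semigroups of Lemma \ref{lem:semi},
\[
\Theta(m_n,t_n)\ge\ip{m_n}{Q(t^*-t_n)^*g}\to\ip{m}{g}.
\]
Thus $\liminf\Theta(m_n,t_n)\ge\Theta(m,t^*)$. Since $\phi$ is weakly lower semicontinuous, $z^*=(x,m,t^*)$ belongs to $Y$.

Take $b$ with $\cL^b\phi(z^*)<0$, let $Q$ be the corresponding semigroup, and put $z_r=(x,Q(r)m,t^*+r)$. By Lemma \ref{lem:semi}(ii), $w(z_r)\le w(z^*)$. By Lemma \ref{lem:semi}(i) and $G'>0$,
\[
\phi(z_r)\le\phi(z^*)+r\cL^b\phi(z^*)+o(r).
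\]
So $z_r\in Y$ for small $r>0$, which contradicts the definition of $t^*$.

\emph{Step 3: $w$ is a subsolution.} Fix $\phi$ as in \eqref{test} and $\theta>0$, and let $\Sigma=\sup_Z(w-\phi)$. We may assume that all $\theta$-maximum points of $w-\phi$ have $t\le T-\theta$. The map $b\mapsto\cL^b\phi(z)$ is affine and continuous on $\cK$, so it has the same supremum on $\cK$ as on $\tB$. It is therefore enough to find a $\theta$-maximum point $z$ and $b\in\cK$ with $\cL^b\phi(z)\ge-\theta$.

Let $0<\delta<\min\{1,\theta\}$. Below, $C$ is independent of $\delta$, and $o_\delta(1)$ tends to zero with $\delta$. Choose $(x,m^0,t)$ and a process $(\beta,g,E)$ on $[t,T]$ with
\[
\chi(\ip{m^0}{g(t)})-\phi(x,m^0,t)\ge\Sigma-\delta^2 .
\]
Then $t\le T-\theta$ and $|x|\le C$. In the Hilbert space $L^2\times\R$, put $\mathbf g=\big(g(t),\sqrt{E(t)-\|g(t)\|^2}\big)$ and consider the function
\[
\mathbf m=(m,r)\longmapsto\chi(\ip{\mathbf m}{\mathbf g})-\Phi(x,t,\pi m)-G(\|\mathbf m\|^2).
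\]
It is weakly upper semicontinuous and tends to $-\infty$ at infinity. So it has a maximum point $\mathbf m$. The maximum is at least $\Sigma-\delta^2$, and hence $\|\mathbf m\|\le C$. Denote by $\bar\chi',\bar\Phi_t,\bar\Phi_j,\bar G'$ the values of the derivatives at this point. Note that $\bar G'\ge1/C$. The first-order condition reads
\begin{equation}\label{euler}
\mathbf m=\rho\,\mathbf g+(\eta,0),\qquad\text{where}\quad 2\bar G'\rho=\bar\chi',\quad 2\bar G'\eta=-\sum_j\bar\Phi_j\varphi_j .
\end{equation}
In particular $|\rho|+\|\eta\|_{H^1}\le C$.

For $s\in[t,t+\delta]$ let $p(s)=\ip{\eta}{g(s)}$ and
\[
F(s)=\chi\big(\rho E(s)+p(s)\big)-\Phi\big(x,s,\pi(\rho g(s)+\eta)\big)-G\big(\rho^2E(s)+2\rho p(s)+\|\eta\|^2\big).
\]
Then $F(t)$ is the above maximum, so $F(t)\ge\Sigma-\delta^2$. The arguments of $\chi$, $\Phi$ and $G$ are bounded by $C$ and $C$-Lipschitz in $s$. Hence $F$ is $C$-Lipschitz, and $F\ge\Sigma-C\delta$.

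For $s>t$, take $s_n$ and $g_n$ from Lemma \ref{lem:gap}, and put $m_n=\rho g_n+\eta$ and $z_n=(x,m_n,s_n)$. Since $\Theta(m_n,s_n)\ge\ip{m_n}{g_n}$,
\begin{equation}\label{Fsup}
\Sigma\ge\liminf_n(w-\phi)(z_n)\ge F(s)\ge\Sigma-C\delta .
\end{equation}
In particular $F(t+\delta)-F(t)\le\delta^2$, so $F'\le\delta$ on a set of positive measure. Fix $s>t$ in this set at which the differential equations for $E$ and for all the $\ip{g}{\varphi_j}$ hold. Put $b=\beta(s)$ and $c=\div b$, so that $p'(s)=\ip{g(s)}{B_1\eta}$. Differentiating $F$ and using \eqref{euler}, we find
\begin{align}
\delta\ge F'(s)&=\bar\chi'(\rho E'+p')-\bar\Phi_t+2\bar G'\rho p'-\bar G'(\rho^2E'+2\rho p')+o_\delta(1)\notag\\
&=-\bar\Phi_t+\bar G'(\rho^2E'+2\rho p')+o_\delta(1).\label{Fprime}
\end{align}

Now evaluate \eqref{gen} at the points $z_n$ associated with this $s$. For large $n$, \eqref{euler} and the identity $2\ip{\eta}{b\cdot\nabla\eta}=-\ip{c\eta}{\eta}$ give
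\begin{align*}
-\cL^b\phi(z_n)&=-\bar\Phi_t+\bar G'\big(2\ip{m_n}{b\cdot\nabla\eta}+\ip{cm_n}{m_n}\big)+o_\delta(1)\\
&=-\bar\Phi_t+\bar G'\big(\rho^2\ip{cg_n}{g_n}+2\rho\ip{g_n}{B_1\eta}\big)+o_\delta(1).
\end{align*}
Here $\ip{g_n}{B_1\eta}\to p'(s)$. Moreover $g_n-g(s)$ tends weakly to zero, and its squared norm tends to $E(s)-\|g(s)\|^2$. Therefore
\[
\limsup_n\ip{cg_n}{g_n}\le\ip{cg(s)}{g(s)}+M\big(E(s)-\|g(s)\|^2\big)=E'(s).
\]
Comparing with \eqref{Fprime}, we obtain $\limsup_n(-\cL^b\phi(z_n))\le o_\delta(1)$. By this and \eqref{Fsup}, $z_n$ is the required point when $\delta$ is small and $n$ is large.
\end{proof}

\begin{remark}
Each $\Theta(\cdot,t)$ is a continuous seminorm, and the nonnegative functions in $C_c^\infty(\R^d)$ span a dense subspace of $L^2$. So the solutions just constructed already differ at some smooth, compactly supported, nonnegative density.
\end{remark}

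\section{Comments on three classes of fields}\label{sec:ex}

In all three examples the fields satisfy $\|b\|_{L^\infty}\le M$ and $\|\div b\|_{L^\infty}\le M$. The compactness in \hB\ follows from the standard compact embeddings.

\subsection{Sobolev fields}\label{sec:ex1}

Let $\tB$ be bounded in $H^1_\loc$; then so is $\cK$. By DiPerna and Lions \cite[Theorem II.2]{DL}, the continuity equation with a bounded field in $L^1(I,H^1_\loc)$ having bounded divergence has at most one solution in $L^\infty(I,L^2)$ for each initial datum. Reversing time gives \hU. Hence $\V$ is the unique viscosity solution on $Z$. This covers the set \eqref{oldB}. It also covers every $\tB$ satisfying \hB\ when $d=1$, and in particular the fields used in the examples of \cite[\S5]{BCM}.

We now justify the comment on \eqref{oldB} made in the Introduction. Let $d\ge2$ and $0\neq m\in H^1(\R^d)$. Crippa, Elgindi, Iyer and Mazzucato \cite{CEIM} construct a bounded, compactly supported, divergence-free field, bounded in $H^1$ uniformly in time, for which the solution with datum $m$ is not in $H^1$ at any positive time. Slowing this field down and mollifying it in space gives controls with values in \eqref{oldB}. By Remark \ref{rem:moll} and uniqueness, the corresponding densities converge weakly, at each positive time, to a function outside $H^1$. They are therefore unbounded in $H^1$. So, unless further bounds are imposed on the fields, an invariant set which is compact in $H^1$ contains no nonzero density at times $t<T$.

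\subsection{Fields of bounded variation}

Let $\tB$ be bounded in $BV_\loc$; then so is $\cK$. By Ambrosio's theorem \cite{Amb}, the continuity equation with a bounded field in $L^1(I,BV_\loc)$ having bounded divergence has at most one bounded solution for each initial datum. Applied in both directions of time, this gives \hUb. For every $K>0$ the set
\[
X=\{(x,m,t)\in Z:\ 0\le m\le Ke^{Mt}\ \text{a.e.}\}
\]
is closed, and it is invariant by the construction in Remark \ref{rem:moll}. By Theorem \ref{thm:comp}(ii), $\V$ is the unique viscosity solution in $X$. The mass may thus use discontinuous fields, such as two adjacent streams which slide past each other.

We do not decide here whether \hU\ holds for balls of $BV$, or of $W^{1,p}$ with $p<2$, when $d\ge2$. By Theorem \ref{thm:main}, that linear question is equivalent to uniqueness on the whole of $Z$.

\subsection{H\"older fields}

Let $d\ge2$ and $0<\lambda<1$. Let $\tB$ be any set satisfying \hB\ which contains all the divergence-free fields supported in the closed unit cube centred at the origin with $\|b\|_{C^{0,\lambda}}\le M$. Alberti, Crippa and Mazzucato \cite[Theorem 6]{ACM} give a smooth divergence-free field $U(r)$, $r\ge0$, and a nonzero smooth solution $\varrho(r)$ of its continuity equation. Both are supported in that cube and, for some $k>0$,
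\[
\|\nabla U(r)\|_{L^\infty}\le C,\qquad\|U(r)\|_{L^\infty}\le Ce^{-kr},\qquad\|\varrho(r)\|_{\dot H^{-1}}\to0\quad\text{as }r\to\infty .
\]
By interpolation, $\|U(r)\|_{C^{0,\lambda}}\le C_1e^{-(1-\lambda)kr}$. Define a new time $s$ by $s(0)=0$ and $s'(r)=C_1M^{-1}e^{-(1-\lambda)kr}$. It ranges over a bounded interval $[0,s_\infty)$. The field $\beta(s(r))=U(r)/s'(r)$ takes its values in $\tB$, and $m(s(r))=\varrho(r)$ solves the corresponding continuity equation. The norm $\|m(s)\|$ is constant, and $m(s)\rightharpoonup0$ as $s\uparrow s_\infty$. Setting $m(s_\infty)=0$, we see that \hU\ fails. By Theorem \ref{thm:main}, for every $T>0$ the Isaacs equation with zero data has infinitely many viscosity solutions in $Z$.

\end{document}
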